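\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\wu}{\omega^{\mathrm{u}}}
\newcommand{\wc}{\omega^{\mathrm{c}}}
\newcommand{\wss}{\omega^{\mathrm{ss}}}
\newcommand{\wavg}{\omega^{\mathrm{avg}}}

\title{Energy Balance and Control Performance for\\
the Linear Model of bittide Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability and performance theorems of
Lall, Ca\c{s}caval, Izzard and Spalink for bittide synchronization.
The setting is theirs: a linear, delay-free model on a connected
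undirected graph, with the same positive proportional and integral
gains at every node, started with centered buffers and zero integrator
states. We write the closed loop as a damped oscillator whose mass
matrix is the pseudo-inverse of the Laplacian. Its energy balance gives
the $L_2$ norm of the frequency deviation, and one integration by parts
converts this to the norm of the buffer occupancy. We neither solve a
Lyapunov equation nor decompose the response into modes.
\end{abstract}

\section{Introduction}

In this paper, we revisit the analysis of proportional-integral (PI)
control for bittide, a mechanism that lets networked machines share a
logical clock. Each machine stores incoming frames in one buffer per
link, and drains these buffers at the rate of its own oscillator. The
buffer occupancies therefore record how far neighboring clocks have
drifted apart, and each machine uses them to correct its frequency.

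Lall, Ca\c{s}caval, Izzard and Spalink~\cite{lall} proved three theorems
about a linear, delay-free model of this mechanism on a connected
undirected graph with Laplacian $L$. The first is that, apart from the
common advance of all the clocks, the closed loop is stable whenever the
proportional gain $a$ and the scaled integral gain $b$, shared by all
nodes, are positive. The other two state that, starting from centered
buffers and zero integrator states, the frequency deviation and the
relative buffer occupancy have squared $L_2$ norms
\[
\frac{{\wu}^\tp L^\dag \wu}{2a}
\qquad\text{and}\qquad
\frac{{\wu}^\tp L^\dag \wu}{2ab}
\]
respectively, where $\wu$ is the vector of uncorrected frequencies.

We prove all three under the same hypotheses. The phase deviation $z$
satisfies
\[
\ddot z + aL\dot z + bLz = 0.
\]
Stability reduces to the signs of the coefficients of a quadratic.
Multiplying the equation by $L^\dag\dot z$ and integrating gives the
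first formula. Multiplying it by $z$ and integrating shows that the
first squared norm is $b$ times the second. The only fact we need from
systems theory is that solutions of a linear system with a Hurwitz
matrix decay exponentially.

\paragraph{Prior work.}
The bittide mechanism goes back to Spalink~\cite{spalink}, and a
frame-level model appears in~\cite{bms}. The proof in~\cite{lall}
computes the steady state of the linear model and shifts it to the
origin. It then exhibits two block matrices, which the reader must check
against two Lyapunov equations. A null-space computation, a Schur
complement and two quoted results of Lyapunov theory complete the
argument. Our proof needs none of these steps.

The equation for $z$ is also that of a double-integrator consensus
network. Oral, Mallada and Gayme~\cite{oral} compute impulse-response
norms of such networks, for directed graphs as well, by decomposing the
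Laplacian and evaluating inner products of the modal responses. Once the
equation for $z$ is known, the two formulae can also be obtained by
specializing their results. Foight, Hudoba de Badyn and
Mesbahi~\cite{foight} find the Gramian of a closely related system from
its Lyapunov equation, and Grunberg and Gayme~\cite{grunberg} relate
oscillator network performance to effective resistance. Compared with
the modal route, we omit the decomposition, the modal responses and the
final summation.

The devices we use are classical. Our two identities are the energy and
virial identities of mechanics, and multiplying a differential equation
by its solution and its derivatives is an old way to evaluate integral
square errors. The stability argument is the usual one for quadratic
eigenvalue problems~\cite{tisseur}, and a version of it is applied to
distributed PI control in~\cite{andreasson}. Reading proportional and
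integral action as a damper and a spring is standard in passivity-based
control~\cite{borja}, and PI-coupled oscillators are treated as a
perturbed Hamiltonian system in~\cite{mallada}. Our contribution is only
the shorter route to the theorems of~\cite{lall}.

\section{Modeling}

Fix a connected undirected graph with $n\geq 2$ nodes and $m$ edges.
Orient the edges arbitrarily, let $B\in\R^{n\times m}$ be the incidence
matrix, and let $L=BB^\tp$. Define
\[
H=\{v\in\R^n \mid \one^\tp v=0\}.
\]
Since $B^\tp\one=0$, we have $L\one=0$, and the range of $L$ lies in $H$.
Since $v^\tp Lv$ is the sum of $(v_i-v_j)^2$ over the edges,
connectedness makes $L$ positive definite on $H$. The pseudo-inverse
$L^\dag$ is the symmetric matrix satisfying
\begin{equation}
\label{eqn:pinv}
L^\dag\one=0, \qquad L^\dag Lv=v \quad\text{for } v\in H.
\end{equation}
We write $\abs{v}$ for the Euclidean norm of a vector, and
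$\norm{y}^2=\int_0^\infty\abs{y(t)}^2\,dt$ for a signal.

We take as given the continuous-time model of~\cite{lall}, which omits
sampling, quantization and delays. It is
\begin{equation}
\label{eqn:model}
\dot{\bar\theta}=\omega=c+\wu, \qquad
\delta=-B^\tp\bar\theta, \qquad
\bar\theta(0)=0.
\end{equation}
Here $\bar\theta(t)\in\R^n$ lists the clock phases relative to their
initial values, $\omega(t)$ their frequencies, and $c(t)$ the
corrections applied by the controllers. The constant vector
$\wu\in\R^n$ is arbitrary. The vector $\delta(t)\in\R^m$ lists the
buffer occupancies, one per edge, relative to the buffer midpoint.

\section{Proportional-integral control}

Each node measures the sum of its relative occupancies, and these
measurements form the vector $r=B\delta=-L\bar\theta$. The control law is
\begin{equation}
\label{eqn:pi}
c(t)=a\,r(t)+b\int_0^t r(\tau)\,d\tau.
\end{equation}
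In the notation of~\cite{lall}, the gains are $a=k_P$ and $b=\wc k_I$.
Taking $\bar\theta$ and the integral of $r$ as the state, the closed loop
has state matrix
\[
A=\bmat{-aL & bI\\ -L & 0}.
\]
This matrix maps $H\times H$ into itself. If the columns of $U_1$ are an
orthonormal basis of $H$, then the restriction of $A$ to $H\times H$ has
matrix
\begin{equation}
\label{eqn:ahat}
\hat A=\bmat{-a\hat L & bI\\ -\hat L & 0},
\end{equation}
where $\hat L=U_1^\tp LU_1$ is positive definite.

\section{System Behavior}

The three theorems below are Theorems~1, 2 and~3 of~\cite{lall}. We
prove them in the Appendix.

Let $\wavg$ be the mean of the entries of $\wu$, let $\wss=\wavg\one$,
and define the \emph{phase deviation} $z(t)=\bar\theta(t)-t\wss$. Then
$\delta=-B^\tp z$ and $r=-Lz$, so that
\begin{equation}
\label{eqn:outputs}
\omega-\wss=\dot z, \qquad \abs{\delta}^2=z^\tp Lz.
\end{equation}
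Equations~\eqref{eqn:model} and~\eqref{eqn:pi} become
\[
\dot z(t)=(\wu-\wss)-aLz(t)-b\int_0^t Lz(\tau)\,d\tau, \qquad z(0)=0.
\]
Every term on the right lies in $H$, so $\dot z(t)$ and $z(t)$ lie in
$H$ for all $t$. Differentiating gives
\begin{equation}
\label{eqn:osc}
\ddot z+aL\dot z+bLz=0, \qquad z(0)=0, \qquad \dot z(0)=\wu-\wss.
\end{equation}

\begin{thm}
\label{thm:stab}
For a connected graph and any gains $a,b>0$, every eigenvalue of the
matrix $\hat A$ in~\eqref{eqn:ahat} has negative real part.
\end{thm}

The pair $\eta=(\dot z,-Lz)$ lies in $H\times H$, and
by~\eqref{eqn:osc} it satisfies $\dot\eta=A\eta$. Since $z=L^\dag Lz$,
Theorem~\ref{thm:stab} shows that for positive gains
\begin{equation}
\label{eqn:decay}
z(t)\to0 \quad\text{and}\quad \dot z(t)\to0
\quad\text{exponentially as } t\to\infty.
\end{equation}
In particular, $\omega\to\wss$ and $\delta\to0$, and both norms below
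are finite.

\subsection{Performance and Resistance Distance}

\begin{thm}
\label{thm:freq}
For a connected graph, any gains $a,b>0$ and any $\wu\in\R^n$, the
solution of~\eqref{eqn:model} and~\eqref{eqn:pi} satisfies
\[
\norm{\omega-\wss}^2=\frac{{\wu}^\tp L^\dag\wu}{2a}.
\]
\end{thm}

\begin{thm}
\label{thm:occ}
Under the hypotheses of Theorem~\ref{thm:freq},
\[
\norm{\delta}^2=\frac{{\wu}^\tp L^\dag\wu}{2ab}.
\]
\end{thm}

\paragraph{The role of the controller.}
Applying $L^\dag$ to~\eqref{eqn:osc} gives
\[
L^\dag\ddot z+a\dot z+bz=0.
\]
This is an oscillator on $H$ with mass matrix $L^\dag$, friction
coefficient $a$ and spring constant $b$. Its spring starts relaxed, so
its initial energy is the kinetic energy $\frac12{\wu}^\tp L^\dag\wu$.
Friction removes all of this energy, at rate $a\abs{\dot z}^2$, and that
is Theorem~\ref{thm:freq}. The spring returns whatever it stores, which
explains why $b$ is absent from the frequency formula.

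\paragraph{The role of the graph.}
The graph enters this oscillator only through its mass, and so it enters
the energy balance only through the initial energy. This is why the
formulae split into a graph factor and a gain factor. For example, if
$\wu=\one+\alpha(e_i-e_j)$, then the initial energy is
$\frac12\alpha^2R_{ij}$, where
$R_{ij}=(e_i-e_j)^\tp L^\dag(e_i-e_j)$ is the resistance distance
between nodes $i$ and $j$~\cite{klein}.

\section{Conclusions}

For the linear, delay-free model on a connected undirected graph, we
have derived the stability and performance theorems of~\cite{lall} from
one quadratic and two applications of the product rule. The argument
also accounts for the matrices $X_1$ and $X_2$ exhibited there. In the
state coordinates of that paper, the quantities differentiated
in~\eqref{eqn:energy} and~\eqref{eqn:virial} below are the quadratic
forms of $2aX_1$ and $bX_2-X_1$. In terms of $z$ and $\dot z$ they can
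be read off from the equation of motion, and need not be known in
advance.

\section*{Appendix: Proofs}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{thm:stab}}}]
Let $(p,q)$ be a complex eigenvector of $\hat A$ with eigenvalue $s$, so
that
\[
sp=-a\hat Lp+bq, \qquad sq=-\hat Lp.
\]
If $p=0$, the first equation forces $q=0$. Hence $p\neq0$, and we may
scale so that $p^*p=1$. Multiplying the first equation by $sp^*$ and
using the second gives
\[
s^2+a\lambda s+b\lambda=0, \qquad\text{where } \lambda=p^*\hat Lp>0.
\]
The coefficients are positive, so a real root is negative. A non-real
root has real part $-a\lambda/2<0$.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{thm:freq}}}]
Multiply~\eqref{eqn:osc} on the left by $2\dot z^\tp L^\dag$. Since $z$
and $\dot z$ lie in $H$, equation~\eqref{eqn:pinv} gives
$2\dot z^\tp L^\dag\ddot z+2a\abs{\dot z}^2+2b\,\dot z^\tp z=0$, that is,
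\begin{equation}
\label{eqn:energy}
\frac{d}{dt}\Bigl(\dot z^\tp L^\dag\dot z+b\abs{z}^2\Bigr)
=-2a\abs{\dot z}^2.
\end{equation}
The quantity in parentheses equals ${\wu}^\tp L^\dag\wu$ at $t=0$,
because $z(0)=0$ and $L^\dag\wss=0$. It tends to zero
by~\eqref{eqn:decay}. Integrating over $[0,\infty)$ gives
$2a\norm{\dot z}^2={\wu}^\tp L^\dag\wu$, and $\dot z=\omega-\wss$.
\end{proof}

\begin{proof}[\textbf{\textup{Proof of Theorem~\ref{thm:occ}}}]
Multiply~\eqref{eqn:osc} on the left by $z^\tp$.
By~\eqref{eqn:outputs} this gives
$z^\tp\ddot z+a\,z^\tp L\dot z+b\abs{\delta}^2=0$, that is,
\begin{equation}
\label{eqn:virial}
\frac{d}{dt}\Bigl(z^\tp\dot z+\frac a2\,z^\tp Lz\Bigr)
=\abs{\dot z}^2-b\abs{\delta}^2.
\end{equation}
The quantity in parentheses vanishes at $t=0$ and tends to zero
by~\eqref{eqn:decay}. Integrating gives
$b\norm{\delta}^2=\norm{\dot z}^2$, and the result follows from
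Theorem~\ref{thm:freq}.
\end{proof}

\end{document}
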